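\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}

\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\FM}{\mathscr{F}^{\mathfrak{M}}}
\newcommand{\FN}{\mathscr{F}^{\mathfrak{N}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tf}{\tilde{f}}

\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\def\proof{\noindent\textsc{Proof.} }
\def\foorp{\hfill$\square$\medskip}

\title{Uniform Well-Posedness of the\\ Numerical Factorization of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Zeng proved that the numerical factorization of a complex polynomial is well posed in some neighborhood of that polynomial. We bound the size of the neighborhood and the Lipschitz constant in terms of the degree and the critical gap $\theta$, the distance to the nearest incompatible factorization structure. Consider a polynomial of norm one with $\theta\le1$ whose partial degrees add up to $d\ge2$, in any number of variables and with any multiplicities. For admissible tolerances, the numerical factorization is unique and has Lipschitz constant $2^{d^{O(1)}}\theta^{-26d^3}$ when the data error is below both $2^{-d^{O(1)}}\theta^{52d^3}$ and half the distance to the polynomials of lower degree. The cubic order of both exponents is optimal: for $d=56k$ with $k\ge2$, bivariate polynomials with two irreducible factors show that neither exponent can be less than $k^3$. The main tool is a quantitative form of Euclid's lemma.
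\end{abstract}

\section{Introduction}

A small change of coefficients usually destroys the factorization of a polynomial. Wu and Zeng \cite{WZ} removed this instability by defining the \emph{numerical factorization} of inexact data $f$. One selects the most singular factorization structure within a given tolerance, and then factors the nearest polynomial with that structure. Their Numerical Factorization Theorem says that the result is unique and Lipschitz continuous, and that it approximates the factorization of the underlying polynomial $\tf$, provided $f$ lies in a certain neighborhood of $\tf$.

That neighborhood comes from the Tubular Neighborhood Theorem, and its size is not estimated. The theorem does contain a natural scale, the \emph{critical gap} $\theta$, which is the distance from $\tf$ to the factorization manifolds whose closures miss it. An error below $\theta/2$ suffices to identify the structure of $\tf$. It does not suffice to identify the factors.

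\begin{example}\em
Let $t>0$ be small, and consider
\[
 \tf=(x-t)^2(x+2t)=x^3-3t^2x+2t^3,\qquad f=x^3-3t^2x .
\]
The critical gap is the distance from $\tf$ to the perfect cubes, namely $3t^2+O(t^3)$. The data error $2t^3$ is far smaller. The isometry $g(x)\mapsto-g(-x)$ fixes $f$ and preserves the set of cubics with a multiple root. The only such cubics that it fixes are the multiples of $x^3$. Hence $f$ has at least two nearest cubics with a double root, and its numerical factorization is ambiguous for every tolerance between $2t^3$ and $t^2$. The question of this paper is: \emph{how small must the data error be, in terms of $\theta$ and the degree, for numerical factorization to be well posed?}
\foorp
\end{example}

The answer is a power of $\theta$ whose exponent is cubic in the degree. Let $\|\tf\|=1$ and $\theta\le1$. Let $d\ge2$ be the sum of the partial degrees of $\tf$, and let $d_*\le d$ be the largest such sum for an irreducible factor. With an absolute constant $C$, put
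\[
 \kappa=2^{d^C}\,\theta^{-26\,d\,d_*^2}.
\]
We prove that all conclusions of the Numerical Factorization Theorem hold on the ball of radius $\kappa^{-2}$, with Lipschitz constant $\kappa$ (Theorem~\ref{t:main}). The only further restriction is that the radius be at most half the distance to the polynomials of lower degree. Conversely, for $d=56k$ with $k\ge2$, we construct bivariate families with $\theta\to0$ in which the Lipschitz constant is at least of order $\theta^{-k^3}$ and uniqueness fails within distance $O(\theta^{k^3})$ (Theorem~\ref{t:sharp}). Thus the best exponents have order exactly $d^3$.

The upper bound rests on a quantitative version of the fact that irreducible polynomials are prime. If $p$ is far from every product and $ab$ is nearly divisible by $p$, then so is $a$ or $b$ (Theorem~\ref{t:euclid}). The lower bound uses a rational curve that degenerates to a chain of lines, along which the size of a polynomial can change very quickly.

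The closest earlier result is \cite[Theorem 6.2]{WZ}, which builds on ideas of Kahan \cite{Kahan} and on Zeng's work on multiple roots \cite{Z05}. The later stability theorems in \cite[Theorem 3]{Z21} and \cite[Theorem 4.5]{Klich} are also local. The sensitivity bounds in \cite{WZ,Z21} involve the pseudo-inverse of a Jacobian, which is not estimated there in terms of $\theta$. Demmel \cite{Demmel} related condition numbers to the distance to ill-posedness, and in several classical problems the two are essentially reciprocal. Theorem~\ref{t:sharp} shows how far this fails for factorization. General effective \L ojasiewicz inequalities \cite{BM} and worst-case bounds for the reach of a variety \cite{LT} have exponents that are exponential in the number of unknowns, which here are the coefficients of $\tf$. We know of no earlier bound for numerical factorization with an exponent polynomial in the degree.

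Other work concerns the distance to a product. Kaltofen and May \cite{KM} bound it from below using Ruppert's differential equation \cite{Ruppert}, which also underlies the algorithm of \cite{GKMYZ}. Galligo and van Hoeij \cite{GH} study nearly reducible curves geometrically, and Beckermann and Labahn \cite{BL} quantify coprimality in one variable.

Several ideas in our proofs are borrowed. Theorem~\ref{t:euclid} is an archimedean analogue of Izumi's inequality \cite{Izumi,BFJ}. Its proof uses the classical identity between consecutive subresultants \cite{BT} and exceptional discs in the manner of Cartan's lemma. The use of logarithmic derivatives is standard in squarefree factorization. The passage from a second-order estimate to a unique nearest point is Federer's \cite{Federer}. Forcing high vanishing at one end of a chain of curves is an idea from limit linear series \cite{EH}.

\section{Preliminaries}

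We follow the notation of \cite{WZ}. The degree of a polynomial in $\ell$ variables over $\C$ is the vector of its partial degrees. The space $\PP^\bn$ consists of the polynomials of degree at most $\bn$, and is $\{0\}$ if $\bn$ has a negative entry. We write $|\bn|=n_1+\dots+n_\ell$, and $\be_i$ for the unit vectors. The norm is the Euclidean norm of the coefficients, and $\sin(p,q)$ is the sine of the angle between the lines $\C p$ and $\C q$. The distance between two factorizations with equally many factors, counted with multiplicity, is the largest sine between matched factors, minimized over all matchings. Otherwise the distance is $1$. Factorizations at distance zero are equivalent.

A polynomial $\alpha p_1^{k_1}\cdots p_r^{k_r}$ with pairwise coprime irreducible $p_i$ of degrees $\bm_i$ has the \textbf{structure} $\mathfrak M=\bm_1^{k_1}\cdots\bm_r^{k_r}$. The polynomials with this structure form the \textbf{factorization manifold} $\FM$. We consider only structures that occur. Then
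\begin{equation}\label{closure}
 \overline{\FM}=\big\{\beta q_1^{k_1}\cdots q_r^{k_r}\ \big|\ \beta\in\C,\ q_i\in\PP^{\bm_i}\big\}.
\end{equation}
Indeed, the right side is closed, as one sees by taking $\|q_i\|=1$, and the tuples whose product is not in $\FM$ form a proper algebraic subset.

\begin{define}[\cite{WZ}]\em
Among the structures of degree $\deg f$ whose manifolds are at distance less than $\epsilon$ from $f$, take one of maximal codimension. The irreducible factorization of a point of that manifold nearest to $f$ is a \textbf{numerical factorization of $f$ within $\epsilon$}.
\end{define}

Let $\tf$ have degree $\bm$. Its \textbf{critical gap} $\theta_{\tf}>0$ is the minimum of $\dist(\tf,\FN)$ over the structures $\mathfrak N$ of degree $\bm$ with $\tf\notin\overline{\FN}$, and is $\infty$ if there are none. We let $\lambda_{\tf}>0$ be the distance from $\tf$ to the elements of $\PP^\bm$ whose degree is not $\bm$. This is the least of the norms of the leading coefficients of $\tf$ in the individual variables. We put $d=|\bm|\ge2$ and discard variables that do not occur, so that $\ell\le d$.

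We also view an element of $\PP^\bn$ as a form of degree $n_i$ in the $i$th of $\ell$ pairs of variables $z_i\in\C^2$. It \textbf{splits} if it equals $gh$ with $g\in\PP^{\bn'}$, $h\in\PP^{\bn-\bn'}$ and $\bn'\ne\mathbf0,\bn$. For a polynomial of degree exactly $\bn$, this is ordinary reducibility. For $p\in\PP^\bn$ and $a\in\PP^\ba$ define
\[
 \tau(p)=\min_{q\in\PP^\bn\text{ splits}}\|p-q\|,\qquad
 |a|_p=\min_{q\in\PP^{\ba-\bn}}\|a-pq\| ,
\]
with $\tau(p)=\|p\|$ if $|\bn|=1$. Always $\tau(p)\le\|p\|$. If $p$ and $a$ are unit vectors in the same space $\PP^\bn$, then $|a|_p=\sin(a,p)$.

We write $X\lesssim Y$ if $X\le2^{d^C}Y$ for an absolute constant $C$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. A given estimate of this kind may be iterated $d^{O(1)}$ times. All polynomials in \S\S\ref{s:div}--\ref{s:main} have degree $d^{O(1)}$ in $O(d)$ variables. For such polynomials we use three standard facts.
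\begin{itemize}
\item[(F1)] $\|u\|$ is $\asymp$ the maximum of $|u|$ on any polydisc with center $\lesssim1$ and radius $\asymp1$. Also $\|\partial u\|\lesssim\|u\|$ for every partial derivative $\partial$.
\item[(F2)] Gelfond's inequality: $\|u_1\cdots u_j\|\asymp\|u_1\|\cdots\|u_j\|$ for $j\le d^{O(1)}$. This holds because the Mahler measure $M$ is multiplicative and $M(u)\le\|u\|\le2^{|\deg u|}M(u)$ \cite{Mahler}.
\item[(F3)] For such $u_1,\dots,u_j$, some point $y$ of the unit polydisc satisfies $|u_i(y)|\asymp\|u_i\|$ for all $i$. To see this, maximize $|u_1\cdots u_j|$ and apply (F1) and (F2).
\end{itemize}

\section{Approximate divisibility}\label{s:div}

Fix $p\in\PP^\bn$ with $\|p\|=1$ and $1\le n=|\bn|\le d$. We first choose coordinates. Substitute $z_i=\alpha_i+y_i\beta_i$ with $\alpha_i,\beta_i\in\C^2$. The coefficients of $1$, of each $y_i^{n_i}$ and of $y^\bn$ are polynomials of norm one in $(\alpha,\beta)$. By (F3) we can make all of them, together with all $\det(\alpha_i,\beta_i)$, of modulus $\asymp1$. The substitution respects products and distorts norms by factors $\asymp1$. It therefore changes $\tau(p)$ and $|a|_p$ only by such factors.

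After rescaling, we may thus assume in this section that $p=\sum p_\gamma y^\gamma$ satisfies
\begin{equation}\label{adapted}
 p_{\mathbf0}=1,\qquad \|p\|\asymp|p_\bn|\asymp|p_{n_i\be_i}|\asymp1\quad(i=1,\dots,\ell).
\end{equation}
With one more variable $x$, let $P(x,y)=x^np(y/x)$. This polynomial is homogeneous of degree $n$ and monic in $x$. The first lemma cancels a denominator from an approximate factorization of $P$.

\begin{lemma}[Approximate Gauss Lemma]\label{l:gauss}
Let $U,V\in\C[x,y]$ have positive degrees in $x$ that add up to $n$. Let $s(y)$ be the product of their leading coefficients in $x$, and let $W=UV-sP$. If $s$ and $W$ have total degree at most $D$ in $y$, where $1\le D\le d^{O(1)}$, then
\[
 \|W\|\gtrsim\tau(p)^{3D}\,\|s\| .
\]
\end{lemma}

\proof
Assume $\|s\|=1$. We show that, for a sufficiently small $c\asymp1$,
\begin{equation}\label{goal}
 0<\delta\le c\quad\text{and}\quad\|W\|\le c\,\delta^{3D}
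 \qquad\text{imply}\qquad\tau(p)\lesssim\delta .
\end{equation}
The implied constants below do not depend on $c$. The lemma follows from (\ref{goal}): either $\|W\|>c^{3D+1}\gtrsim\tau(p)^{3D}$, or we can take $\delta=(\|W\|/c)^{1/(3D)}$, letting $\delta\to0$ if $W=0$.

Divide $U$ and $V$ by their leading coefficients to obtain $G$ and $H$. These are monic in $x$, their coefficients are holomorphic in $y$ where $s\ne0$, and
\[
 GH=P+W/s,\qquad\deg_xW<n .
\]
For fixed $y$, let $\|G(y)\|$ denote the norm of $G$ as a polynomial in $x$, and similarly for $H$ and $W$. Call $y$ \emph{good} if $s(y)\ne0$ and $\|W(y)\|\le|s(y)|$.

\emph{Step 1: growth at good points.} Fix $i$, and let $y$ be good with $|y_j|\le2$ for $j\ne i$. Put $\omega=\max\{1,|y_i|\}$. The coefficient of $x^{n-j}$ in $GH$ is $\lesssim\omega^j$, so all roots of $GH$ are $\lesssim\omega$.

Suppose that $|x|=K\ge2$ and $|y_i|\ge K^2$. Compare the other terms of $P$ with the term $p_{n_i\be_i}y_i^{n_i}x^{n-n_i}$. The term with index $\gamma$ has relative size
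\[
 \lesssim(K/|y_i|)^{n_i-\gamma_i}K^{-(|\gamma|-\gamma_i)}\le1/K,
\]
and $W/s$ also has relative size $\lesssim1/K$. Fix $K\asymp1$ so large that Rouch\'e's theorem applies. Then $GH$ has no root on $|x|=K$ and exactly $n_i$ roots outside. The number $\nu$ of these that belong to $G$ is locally constant in $y$, and
\begin{equation}\label{growth}
 \|G(y)\|\lesssim\omega^{\nu},\qquad\|H(y)\|\lesssim\omega^{n_i-\nu}.
\end{equation}
At good points with $\omega\lesssim1$, both norms are $\lesssim1$.

\emph{Step 2: a base point.} By (F1) and (F3), there is a point $y^*$ in the unit polydisc such that $|s|\asymp1$ at $y^*$ and at each $y^*+4K^2\be_i$. For some $r_0\asymp1$ with $r_0\le1/2$, the same holds on the polydiscs of radius $2r_0$ about these points. For small $c$, these polydiscs consist of good points. Let $\nu_i$ be the constant value of $\nu$ on the polydisc about $y^*+4K^2\be_i$, and put $\boldsymbol\nu=(\nu_1,\dots,\nu_\ell)$.

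\emph{Step 3: approximation in one variable.} Fix $i$, fix $y_j$ with $|y_j-y_j^*|\le r_0$ for $j\ne i$, and regard everything as a function of $w=y_i-y_i^*$. Surround each zero of $s(w)$ by a closed disc of radius $\delta$. Whenever two discs meet, replace them by one that contains both and whose radius is at most the sum of theirs. We end with disjoint discs of total radius at most $D\delta$, each containing a zero. For small $c$, they miss the disc $|w|\le r_0$ and the point $w=4K^2$.

Choose $R_0\in[2K^2,3K^2]$ and $R\in[1/\delta,2/\delta]$ so that the circles $|w|=R_0$ and $|w|=R$ miss the discs. Let $\Gamma$ be the disc $|w|\le R$ with the interiors of the small discs removed. For $w\in\Gamma$ and each zero $w'$ of $s$, we have $|w'-w|/|w'|\ge\delta/(R+\delta)\ge\delta^2/3$. Hence
\[
 |s(w)|\gtrsim\delta^{2D},\qquad\|W(w)\|\lesssim c\,\delta^{3D}R^D\lesssim c\,\delta^{2D}\qquad(w\in\Gamma).
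\]
So for small $c$ every point of $\Gamma$ is good. The set $\Gamma\cap\{|w|\ge R_0\}$ is connected and contains $4K^2$, so $\nu=\nu_i$ on it. By Step 1, $\|G(w)\|\lesssim\max\{1,|w|\}^{\nu_i}$ on all of $\Gamma$.

Let $\Pi_i$ truncate the Taylor series in $w$ after degree $\nu_i$. For $|w|\le r_0/2$, Cauchy's formula gives
\[
 G(w)-\Pi_iG(w)=\frac1{2\pi\sqrt{-1}}\oint_{\partial\Gamma}
 \frac{w^{\nu_i+1}\,G(\zeta)}{\zeta^{\nu_i+1}(\zeta-w)}\,d\zeta .
\]
The integrand is $\lesssim|\zeta|^{-2}$, so the integral is $\lesssim1/R+D\delta\lesssim\delta$.

\emph{Step 4: the factors.} Let $\Delta$ be the polydisc of radius $r_0/2$ about $y^*$. By Cauchy's estimates, each $\Pi_i$ has norm at most $n+1$ on the bounded holomorphic functions on $\Delta$. Put $G^*=\Pi_1\cdots\Pi_\ell G$. By Step 3,
\[
 G-G^*=\sum_i\Pi_1\cdots\Pi_{i-1}(G-\Pi_iG)
\]
is $\lesssim\delta$ on $\Delta$. The polynomial $G^*$ is monic of positive degree in $x$, has degree at most $\boldsymbol\nu$ in $y$, and has norm $\lesssim1$. In the same way we obtain $H^*$, of degree at most $\bn-\boldsymbol\nu$ in $y$. Since $W/s$ is $\lesssim\delta$ on $\Delta$, fact (F1) gives $\|P-G^*H^*\|\lesssim\delta$.

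If $\boldsymbol\nu=\mathbf0$, then $G^*$ depends on $x$ alone and has a root $x_0$ with $|x_0|\lesssim1$. Then $\|P(x_0,\cdot)\|\lesssim\delta$. This is impossible for small $c$, because the coefficient of $y^\bn$ in $P(x_0,\cdot)$ is $p_\bn$. Likewise $\boldsymbol\nu\ne\bn$. So $G^*(1,y)H^*(1,y)$ splits, and (\ref{goal}) follows.
\foorp

For $a\in\PP^\ba$, let $A=x^{|\ba|}a(y/x)$. Let $[\,\cdot\,]$ denote the remainder on division by $P$ with respect to $x$. Since $P$ is monic and $\|P\|\lesssim1$, this linear operator has norm $\lesssim1$ in the degrees we use.

\begin{lemma}\label{l:rem}
If $|\ba|\le4d$, then $\|[A]\|\asymp|a|_p$.
\end{lemma}

\proof
Homogenizing $a-pq$ and taking remainders gives $\|[A]\|\lesssim|a|_p$. Conversely, divide $A$ by $P$ and set $x=1$. We obtain $a=pq+b$, where $\|b\|\lesssim\|[A]\|$ and $q$ has total degree at most $|\ba|$. If $\gamma\not\le\ba-\bn$, then $y^{\gamma+\bn}$ does not occur in $a$. Therefore
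\[
 p_\bn q_\gamma=-b_{\gamma+\bn}-\sum_{\gamma'\ge\gamma,\ \gamma'\ne\gamma}p_{\gamma+\bn-\gamma'}\,q_{\gamma'} .
\]
Each $\gamma'$ here also satisfies $\gamma'\not\le\ba-\bn$. By (\ref{adapted}) and descending induction on $|\gamma|$, all these coefficients $q_\gamma$ are $\lesssim\|b\|$. Deleting them leaves an element of $\PP^{\ba-\bn}$, so $|a|_p\lesssim\|b\|$.
\foorp

\begin{theorem}[Quantitative Euclid Lemma]\label{t:euclid}
Let $p\in\PP^\bn$ be irreducible as a form, with $\|p\|=1$ and $1\le n=|\bn|\le d$. Let $a_j\in\PP^{\ba_j}$ for $j=1,\dots,J$, where $J\le2d$ and $S=\sum_j|\ba_j|\le2d$. Then
\[
 |a_1\cdots a_J|_p\ \gtrsim\ \tau(p)^{12n^2S}\,|a_1|_p\cdots|a_J|_p .
\]
\end{theorem}

\proof
By iteration it suffices to prove $|ab|_p\gtrsim\tau(p)^{12n^2|\ba|}|a|_p|b|_p$. Assume (\ref{adapted}), and let $A$ and $B$ be the homogenizations of $a$ and $b$. Put $k_0=\min\{n-1,|\ba|\}$ and $D=2n(n+|\ba|)$.

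For $0\le k\le k_0$ we choose $U_k\ne0$ and $V_k=[U_kA]$ with
\[
 \deg_xU_k\le n-1-k,\qquad\deg_xV_k\le k,
\]
both of total degree at most $D/2$ in $y$. For $k=k_0$, take $U_k=1$. For $k<k_0$, the condition on $V_k$ is a system of $n-1-k$ homogeneous linear equations in the $n-k$ coefficients of $U_k$. Its entries are coefficients of the remainders $[x^jA]$ with $j<n$. By homogeneity they have degree at most $n+|\ba|$ in $y$. Cramer's rule gives a nonzero solution made of minors of order at most $n-1$, and the degree bounds follow.

Let $\mu_k=\|V_k\|/\|U_k\|$. We claim that
\begin{equation}\label{step}
 \mu_{k-1}\gtrsim\tau(p)^{3D}\mu_k\qquad(1\le k\le k_0).
\end{equation}
The polynomial $U_{k-1}V_k-U_kV_{k-1}$ is divisible by $P$ and has degree at most $n$ in $x$. So
\[
 U_{k-1}V_k-U_kV_{k-1}=s(y)P
\]
for some $s\in\C[y]$. Since $\deg_x(U_kV_{k-1})\le n-2$, the polynomial $s$ is the product of the coefficient of $x^{n-k}$ in $U_{k-1}$ and the coefficient of $x^k$ in $V_k$.

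If $\|U_kV_{k-1}\|\ge\frac12\|U_{k-1}V_k\|$, then (\ref{step}) follows from (F2). Otherwise $s\ne0$ and $\|s\|\gtrsim\|U_{k-1}V_k\|$. Lemma~\ref{l:gauss} applies to $U_{k-1}$ and $V_k$, with $W=U_kV_{k-1}$. It gives $\|U_kV_{k-1}\|\gtrsim\tau(p)^{3D}\|U_{k-1}V_k\|$, and (\ref{step}) again follows from (F2).

Now $\mu_{k_0}=\|[A]\|$ and $3Dk_0\le12n^2|\ba|$. Thus $\mu_0\gtrsim\tau(p)^{12n^2|\ba|}\|[A]\|$. Since $V_0$ does not involve $x$, we have
\[
 V_0\,[B]=[U_0AB]=\big[U_0\,[AB]\big].
\]
By (F2), $\mu_0\|[B]\|\lesssim\|[AB]\|$. Lemma~\ref{l:rem} completes the proof.
\foorp

\section{Factorization manifolds within the critical gap}\label{s:geo}

In this section and the next, $\tf$ has norm one, degree $\bm$ and structure $\mathfrak M=\bm_1^{k_1}\cdots\bm_r^{k_r}$. We abbreviate
\[
 \theta=\theta_{\tf},\quad\sigma=\min\{\theta,1\},\quad Z=\overline{\FM},\quad
 d_*=\max_i|\bm_i|,\quad E=26\,d\,d_*^2 .
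\]
Call a product $\beta q_1^{k_1}\cdots q_r^{k_r}$ as in (\ref{closure}) \textbf{degenerate} if it is zero, if some $q_i$ splits, or if two of the $q_i$ are proportional forms.

\begin{lemma}\label{l:sep}
Every degenerate product is at distance at least $\sigma$ from $\tf$. If $g=\beta q_1^{k_1}\cdots q_r^{k_r}\in Z$ has $\|q_i\|=1$ and $\|g-\tf\|\le\sigma/2$, then
\begin{equation}\label{sep}
 \tau(q_i)\gtrsim\sigma,\qquad|q_j|_{q_i}\gtrsim\sigma\quad(j\ne i).
\end{equation}
\end{lemma}

\proof
Zero is at distance $1$ from $\tf$. Let $g$ be degenerate and nonzero, and let $\mathfrak N$ list the degrees and multiplicities of its irreducible factors as a form. General linear changes of the pairs $z_i$, arbitrarily near the identity, move $g$ into $\FN$. So $g\in\overline{\FN}$, and it suffices to show that $\tf\notin\overline{\FN}$.

The form $\tf$ has exactly $\sum k_i$ irreducible factors. If some $q_i$ splits, every nonzero member of $\overline{\FN}$ has more than that. If none splits, every nonzero member of $\overline{\FN}$ is a product of $\sum k_i$ nonconstant forms, fewer than $r$ of which are distinct up to scalars. For $\tf$ these forms would have to be irreducible, which is impossible. This proves the first assertion.

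For the second, $|\beta|\asymp1$ by (F2), and the bound on $\tau(q_i)$ is trivial if $|\bm_i|=1$. Otherwise replace $q_i$ by a nearest form that splits. For the other bound, replace $q_j$ by a nearest multiple of $q_i$. The resulting products are degenerate, so they are at distance at least $\sigma/2$ from $g$. They are also at distance $\lesssim\tau(q_i)$ and $\lesssim|q_j|_{q_i}$ from $g$, respectively.
\foorp

\begin{lemma}\label{l:near}
Every point of $Z$ at distance less than $\min\{\sigma,\lambda_{\tf}\}$ from $\tf$ lies in $\FM$. Suppose that $f\in\PP^\bm$ satisfies $\|f-\tf\|<\frac12\min\{\sigma,\lambda_{\tf}\}$, and that $\dist(f,Z)<\epsilon<\theta-\|f-\tf\|$. Then the numerical factorizations of $f$ within $\epsilon$ are exactly the factorizations of the points of $Z$ nearest to $f$.
\end{lemma}

\proof
A point as in the first assertion has degree $\bm$ and is not degenerate, so it lies in $\FM$. This applies to the nearest points to $f$, which are within $2\|f-\tf\|$ of $\tf$.

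The polynomial $f$ also has degree $\bm$. If $\dist(f,\FN)<\epsilon$, then $\dist(\tf,\FN)<\theta$, so $\tf\in\overline{\FN}$. By (\ref{closure}), the factors of $\tf$ can be grouped in the pattern $\mathfrak N$. The same grouping shows that $Z\subset\overline{\FN}$. These varieties are irreducible, and their general members have structures $\mathfrak M$ and $\mathfrak N$. So $\FN$ has smaller codimension than $\FM$ unless $\mathfrak N=\mathfrak M$, as in \cite[Theorem 4.1]{WZ}. Hence $\mathfrak M$ is the only structure that the definition can select.
\foorp

The next theorem does not assume that the factors of the two polynomials are close. It therefore also keeps different sheets of $\FM$ apart.

\begin{theorem}[Uniform Factorization Continuity Theorem]\label{t:cont}
There is $c\asymp1$ with the following property. Let $g,g'\in Z$ be within $\sigma/2$ of $\tf$, and suppose that $\eta=\|g-g'\|\le c\,\sigma^{2E}$. Then one can write $g=\alpha\prod p_i^{k_i}$ and $g'=\beta\prod q_i^{k_i}$, with $p_i,q_i\in\PP^{\bm_i}$ of norm one, so that
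\[
 |\alpha-\beta|+\sum_i\|p_i-q_i\|\lesssim\sigma^{-E}\eta .
\]
\end{theorem}

\proof
Start from any such representations. Then $|\alpha|\asymp|\beta|\asymp1$, and both satisfy (\ref{sep}).

Fix $i$. By Euler's identity, one of the partial derivatives $\partial$ of the form $p_i$ satisfies $\|\partial p_i\|\ge1/2$. It has lower degree than $p_i$, so $|\partial p_i|_{p_i}=\|\partial p_i\|$. Define the form
\[
 \Lambda=\prod_j(p_jq_j)\cdot\sum_jk_j\Big(\frac{\partial p_j}{p_j}-\frac{\partial q_j}{q_j}\Big).
\]
Then $g'\partial g-g\,\partial g'=\alpha\beta\,\Lambda\prod_j(p_jq_j)^{k_j-1}$. The left side has norm $\lesssim\eta$, so $\|\Lambda\|\lesssim\eta$ by (F2). Modulo $p_i$,
\[
 \Lambda\equiv k_i\,\partial p_i\prod_{j\ne i}p_j\prod_jq_j .
\]
The degrees of these factors add up to at most $2d$. Theorem~\ref{t:euclid} and (\ref{sep}) give
\begin{equation}\label{prod}
 \prod_j|q_j|_{p_i}\lesssim\sigma^{-24dd_*^2-(r-1)}\,\eta .
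\end{equation}

Call $j$ a \emph{partner} of $i$ if $|q_j|_{p_i}\le c_1\sigma$, where $c_1\asymp1$ is small. In that case $q_j$ is within $c_1\sigma$ of a nonzero multiple of $p_i$. That multiple cannot split, by (\ref{sep}). So $\bm_j=\bm_i$ and $|q_j|_{p_i}=\sin(p_i,q_j)$. By (\ref{sep}) and the triangle inequality for sines, each $i$ has at most one partner, and no two indices have the same partner. All factors in (\ref{prod}) except the smallest therefore exceed $c_1\sigma$, and
\[
 \min_j|q_j|_{p_i}\lesssim\sigma^{-24dd_*^2-2(r-1)}\eta\le\sigma^{-E}\eta .
\]
For small $c$, every $i$ thus has a partner. Reorder the $q_j$ and multiply them by scalars of modulus one, adjusting $\beta$. We obtain $g'=\beta\prod q_i^{k_i'}$ with $\|p_i-q_i\|\lesssim\sigma^{-E}\eta$, where the $k_i'$ are a permutation of the $k_i$.

It remains to show that $k_i'=k_i$. Replacing every $q_j$ by its matched $p_j$ changes $\Lambda$ by $\lesssim\sigma^{-E}\eta$. Up to a scalar of modulus one, the result is $p_1\cdots p_r\Lambda_0$, where
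\[
 \Lambda_0=\sum_j(k_j-k_j')\,\partial p_j\prod_{l\ne j}p_l .
\]
Hence $\|\Lambda_0\|\lesssim\sigma^{-E}\eta$. Reducing modulo $p_i$ and applying Theorem~\ref{t:euclid} again gives $|\Lambda_0|_{p_i}\gtrsim|k_i-k_i'|\,\sigma^E$. So $|k_i-k_i'|\lesssim c$, and the two integers are equal for small $c$. Finally, $|\alpha-\beta|\lesssim\eta+\sum\|p_i-q_i\|$ by (F2).
\foorp

\section{Uniform regularity of numerical factorization}\label{s:main}

We now prove the main theorem.

\begin{theorem}[Uniform Numerical Factorization Theorem]\label{t:main}
There is an absolute constant $C$ for which the following holds. Let $\tf$ be a complex polynomial of norm one, degree $\bm$ and structure $\mathfrak M=\bm_1^{k_1}\cdots\bm_r^{k_r}$. Let $d=|\bm|\ge2$ and $d_*=\max_i|\bm_i|$, and put
\[
 \kappa=2^{d^C}\min\{\theta_{\tf},1\}^{-26\,d\,d_*^2},\qquad
 \rho=\min\big\{\kappa^{-2},\ \tfrac12\lambda_{\tf}\big\}.
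\]
Let $\Omega$ be the open ball of radius $\rho$ about $\tf$ in $\PP^\bm$. For $f\in\Omega$, put $\delta_f=\dist(f,\FM)\le\|f-\tf\|$.
\begin{itemize}
\item[\em(i)] \emph{Existence and uniqueness.} For every $\epsilon$ with $\delta_f<\epsilon<\theta_{\tf}-\|f-\tf\|$, the polynomial $f$ has exactly one numerical factorization $\mathcal N(f)$ within $\epsilon$, up to equivalence. It has structure $\mathfrak M$ and does not depend on $\epsilon$. Moreover, $\mathcal N(\tf)$ is the exact factorization of $\tf$.
\item[\em(ii)] \emph{Lipschitz continuity.} For all $f,f'\in\Omega$,
\[
 \dist\big(\mathcal N(f),\mathcal N(f')\big)\le\kappa\,\|f-f'\| .
\]
\item[\em(iii)] \emph{Backward accuracy.} The nearest polynomial $\hat f\in\FM$, whose factorization is $\mathcal N(f)$, satisfies $\|f-\hat f\|\le\|f-\tf\|$.
\item[\em(iv)] \emph{Forward accuracy.} The distance from $\mathcal N(f)$ to the exact factorization of $\tf$ is at most $\kappa\|f-\tf\|$.
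\end{itemize}
\end{theorem}

\proof
Let $f,f'\in\Omega$, and let $g,g'$ be any points of $Z$ nearest to them. Both are within $2\rho$ of $\tf$, so $\eta=\|g-g'\|\le4\kappa^{-2}$. For large $C$, Theorem~\ref{t:cont} applies. In terms of the polynomial map
\[
 \Phi(\alpha,p_1,\dots,p_r)=\alpha p_1^{k_1}\cdots p_r^{k_r},
\]
it gives $g=\Phi(\mathbf z)$ and $g'=\Phi(\mathbf z')$ with $\|\mathbf z\|,\|\mathbf z'\|\lesssim1$ and $\|\mathbf z'-\mathbf z\|\lesssim\sigma^{-E}\eta$. By Taylor's formula,
\[
 \big\|g'-g-D\Phi(\mathbf z)(\mathbf z'-\mathbf z)\big\|\lesssim\sigma^{-2E}\eta^2 .
\]
Since $\mathbf z$ minimizes $\|f-\Phi(\cdot)\|$, the vector $f-g$ is orthogonal to the range of $D\Phi(\mathbf z)$. Also $\|f-g\|<\kappa^{-2}$. For large $C$ we conclude that $|\langle f-g,g'-g\rangle|\le\eta^2/4$. By symmetry, $|\langle f'-g',g'-g\rangle|\le\eta^2/4$. Writing $g-g'=(g-f)+(f-f')+(f'-g')$, we obtain
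\[
 \eta^2\le\tfrac12\eta^2+\|f-f'\|\,\eta,\qquad\text{so}\qquad\eta\le2\|f-f'\| .
\]
With $f'=f$, this shows that the nearest point is unique, and Lemma~\ref{l:near} gives (i). For unit vectors, $\sin(p_i,q_i)\le\|p_i-q_i\|$. So Theorem~\ref{t:cont} gives (ii) when $C$ is large. Part (iii) holds because $\tf\in\FM$, and (iv) is the case $f'=\tf$ of (ii).
\foorp

Since $\rho\le\theta_{\tf}/2$, the range of tolerances in (i) contains the range $(\delta_f,\theta_{\tf}/2)$ of \cite[Theorem 6.2]{WZ}. So Theorem~\ref{t:main} implies that theorem. Some restriction involving $\lambda_{\tf}$ is unavoidable, because a numerical factorization of $f$ has by definition the degree of $f$. When the irreducible factors have bounded degree, as they do in one variable, the exponents are linear in $d$.

\section{On the order of the exponents}\label{s:sharp}

The cubic exponents cannot be lowered in order, even without repeated factors. In this section, $c>0$ and the constants in $O(\cdot)$ may depend on $k$ but not on $t$.

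\begin{theorem}[Sharpness Theorem]\label{t:sharp}
For every integer $k\ge2$ there are bivariate polynomials $\tf_t$, defined for small $t>0$, of norm one and degree $(28k,28k)$, with the following properties. Each is a product of two coprime irreducible polynomials, with a structure $\mathfrak M$ independent of $t$. The critical gap $\theta=\theta_{\tf_t}$ tends to zero as $t\to0$, while $\lambda_{\tf_t}\ge c$. Furthermore:
\begin{itemize}
\item[\em(a)] Arbitrarily near $\tf_t$ there are $f\in\FM\setminus\{\tf_t\}$ whose factorization is at distance at least $c\,\theta^{-k^3}\|f-\tf_t\|$ from that of $\tf_t$.
\item[\em(b)] Some $f$ with $\|f-\tf_t\|=O(\theta^{k^3})$ has two inequivalent numerical factorizations within every $\epsilon\in(\delta_f,\theta/2)$, where $\delta_f=\dist(f,\FM)$.
\end{itemize}
\end{theorem}

We construct the family and prove two lemmas first. Put $n=4k$ and $N=2k^3$. Polynomials in $x,y$ now have coefficients in $\C[t]$, and a bar denotes their value at $t=0$. Consider the rational curve
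\[
 X(z)=\sum_{i=1}^n\frac z{z+t^{2i-1}},\qquad Y(z)=\sum_{i=1}^n\frac z{z+t^{2i}} .
\]
For $1\le j\le2n$, put $z=t^j\zeta$ and let $t\to0$. The limit of $(X,Y)$ parametrizes the line $L_j=0$, where
\[
 L_{2i-1}=y-(n-i+1),\qquad L_{2i}=x-(n-i).
\]
These $2n$ lines are distinct. Let $O_j$ be the intersection point of $L_j$ and $L_{j+1}$. No other line of the list passes through it. Putting $z=t^{j+1/2}\zeta$ gives
\begin{equation}\label{neck}
 (X,Y)=O_j+t^{1/2}(\xi,\eta)+O(t),\qquad\{\xi,\eta\}=\{\zeta,-1/\zeta\}.
\end{equation}

The resultant in $z$ of the numerators of $x-X$ and $y-Y$ is nonzero, has degree at most $(n,n)$, and vanishes on the curve. Divide it by the largest possible power of $t$ and call the result $g$. Then $\bar g$ vanishes on all $2n$ lines, so after scaling $\bar g=L_1\cdots L_{2n}$. Write $F^{(j)}(\xi,\eta)=F(O_j+t^{1/2}(\xi,\eta))$. We have $g^{(j)}=t(c_j\xi\eta+c_j')+O(t^{3/2})$ with $c_j\ne0$, and (\ref{neck}) forces $c_j'=c_j$. Thus
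\begin{equation}\label{node}
 g^{(j)}=c_j\,t\,(\xi\eta+1)+O(t^{3/2}).
\end{equation}

\begin{lemma}\label{l:au}
There are $u$ and $a$, of degrees at most $(n,n)$ and $(2n,2n)$, such that $\bar g$ divides neither $\bar u$ nor $\bar a$, and
\[
 au=gb_1+t^Nb_2
\]
for some $b_1,b_2$ of degrees at most $(2n,2n)$ and $(3n,3n)$.
\end{lemma}

\proof
For a polynomial $b$, let $v_j(b)\ge0$ be the order in $t$ of $b(X,Y)$ after the substitution $z=t^j\zeta$, with $\zeta$ an indeterminate. It is additive on products, and it is positive exactly when $L_j$ divides $\bar b$.

Suppose $b$ has degree at most $(q,q)$ with $q\ge n$. If all $v_j(b)$ are positive, then $\bar b=\bar g\,b'$ with $b'\in\PP^{(q-n,q-n)}$. Replacing $b$ by $(b-gb')/t$ lowers every $v_j$ by one. By induction, it suffices to find $u$ and $a$ with $v_j(au)\ge N$ for all $j$.

Write
\[
 b(X,Y)=B(z)\Big/\prod_{i=1}^{2n}(z+t^i)^q,\qquad B=\sum_{\mu=0}^{2nq}B_\mu(t)z^\mu .
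\]
Then
\begin{equation}\label{val}
 v_j(b)=\min_\mu\big(\operatorname{ord}_tB_\mu+\mu j\big)-q\sum_{i=1}^{2n}\min\{i,j\}.
\end{equation}
When $j$ increases by one, the last sum increases by $2n-j$.

There are $n(2q-n+2)$ monomials of degree at most $(q,q)$ that are not divisible by $x^ny^n$. On their span over $\C(t)$ we may impose $n(2q-n)$ homogeneous linear conditions and still find a nonzero solution $b$. Scale it to have coefficients in $\C[t]$ and $\bar b\ne0$. Then $\bar g$ does not divide $\bar b$, since every nonzero multiple of $\bar g$ contains a monomial divisible by $x^ny^n$.

For $u$, take $q=n$ and make the highest $n^2$ coefficients of $B$ vanish, so that $\deg B\le n^2$. By (\ref{val}),
\[
 v_j(u)-v_{j+1}(u)\ge n(2n-j)-n^2=n(n-j).
\]
Since $v_n(u)\ge0$, we get $v_j(u)\ge n(1+\dots+k)\ge N$ for $j\le3k$.

For $a$, take $q=2n$ and make the lowest $3n^2$ coefficients of $B$ vanish. Then
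\[
 v_{j+1}(a)-v_j(a)\ge3n^2-2n(2n-j)=2n(j-2k).
\]
Since $v_{2k}(a)\ge0$, we get $v_j(a)\ge2n(1+\dots+k)\ge N$ for $j>3k$. Hence $v_j(au)\ge N$ for all $j$.
\foorp

Let $h=a^3+gw$, where $w\in\PP^{(5n,5n)}$ is general and independent of $t$. By Lemma~\ref{l:au},
\begin{equation}\label{syz}
 hu=gv+t^N\phi
\end{equation}
for some $v$ and $\phi$ of degrees at most $(6n,6n)$ and $(7n,7n)$. Let $I$ be the set of $j$ such that $L_j$ divides $\bar a$. It is a proper subset of $\{1,\dots,2n\}$, and
\[
 \bar h=w_0\prod_{j\in I}L_j,\qquad
 w_0=\bar a^3\Big/\prod_{j\in I}L_j+w\prod_{j\notin I}L_j .
\]
We use Bertini's theorem in the following form \cite[Th\'eor\`eme 6.3]{Jou}. If complex polynomials have no common factor and their ratios generate a field of transcendence degree at least two, then a general linear combination of them is irreducible. So for general $w$ the polynomial $w_0$ is irreducible, $\bar h$ has degree exactly $(6n,6n)$, and $w(O_j)\ne0$ for all $j$. In particular, $w_0$ is none of the lines.

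Put $\bm=(7n,7n)$. We take $\tf_t=gh$. Its norm tends to a positive limit, so normalizing it affects only constants. Also $\lambda_{\tf_t}\ge c$, since $\bar g\bar h$ has degree $\bm$.

\begin{lemma}\label{l:gap}
For small $t>0$, the polynomials $g$ and $h$ are irreducible, and $ct^2\le\theta_{gh}=O(t)$.
\end{lemma}

\proof
Call the degrees $\mathbf0$, $(n,n)$, $(6n,6n)$ and $\bm$ \emph{allowed}. We claim that
\begin{equation}\label{forbid}
 \|gh-F_1F_2\|\ge ct^2\qquad\text{for }F_1\in\PP^\bn,\ F_2\in\PP^{\bm-\bn},\ \bn\text{ not allowed}.
\end{equation}
If this fails, there is a sequence $t\to0$ along which $\bn$ is fixed, $\|F_1\|=1$ and $F_1F_2=gh+o(t^2)$. After passing to a subsequence, $F_i\to\bar F_i$. Then $\bar F_1\bar F_2=\bar g\bar h$, and $\bar F_1$ has degree exactly $\bn$.

Fix $j$. By the \emph{cone} of a polynomial we mean its lowest homogeneous part at $O_j$. If $\bar a(O_j)\ne0$, then $\bar h(O_j)\ne0$, and we set $e=1$. Otherwise $(a^3)^{(j)}=O(t^{3/2})$, and we set $e=2$. In both cases the cone of $\bar h$ is a nonzero constant times $(\xi\eta)^{e-1}$. By (\ref{node}),
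\[
 t^{-e}F_1^{(j)}F_2^{(j)}\longrightarrow c'(\xi\eta+1)^e,\qquad c'\ne0 .
\]
Let $\mu_i$ be the degree of the cone of $\bar F_i$, so that $\mu_1+\mu_2=2e$. The part of degree $\mu_i$ of $t^{-\mu_i/2}F_i^{(j)}$ tends to that cone, and the higher parts tend to zero. These two rescaled polynomials thus have norms bounded below, and their product is bounded. By (F2), both are bounded. Along a subsequence they converge to divisors of $(\xi\eta+1)^e$ whose highest homogeneous parts are the cones. Therefore the cone of $\bar F_1$ is a constant times a power of $\xi\eta$.

Let $\iota\in\{0,1\}$ be the multiplicity of $w_0$ in $\bar F_1$. Up to a constant, $\bar F_1=\bar h^{\iota}\prod_jL_j^{\gamma_j}$ with integers $\gamma_j$. Comparing cones at $O_j$ shows that $\gamma_j=\gamma_{j+1}$ for every $j$. For $j\notin I$ we have $\gamma_j\in\{0,1\}$. So $\bar F_1$ is proportional to $1$, $\bar g$, $\bar h$ or $\bar g\bar h$. Then $\bn$ is allowed, a contradiction. This proves (\ref{forbid}).

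If $g$ or $h$ were reducible, $gh$ would have a divisor whose degree is not allowed, contrary to (\ref{forbid}). So $gh$ has the structure $\mathfrak M=(n,n)(6n,6n)$. Every structure of degree $\bm$, other than $\mathfrak M$ and the irreducible one, has a subproduct whose degree is not allowed. The closure of the irreducible one contains $gh$. Hence $\theta_{gh}\ge ct^2$. Finally, $\bar g\bar h$ has more than two factors, so the closure of its manifold misses $gh$. Thus $\theta_{gh}\le\|gh-\bar g\bar h\|=O(t)$.
\foorp

\noindent\textsc{Proof of Theorem~\ref{t:sharp}.}
By Lemma~\ref{l:gap}, $t^N=O(\theta^{k^3})$ and $t^N=o(\theta)$. By Lemma~\ref{l:near}, the points of $Z=\overline{\FM}$ within $O(t^N)$ of $gh$ lie in $\FM$ when $t$ is small. Using (\ref{syz}), define
\[
 f_s=(g+su)(h-sv)=gh+s\,t^N\phi-s^2uv\ \in Z .
\]

(a) For $0<s\le t^N$ we have $\|f_s-gh\|=O(st^N)$. Since $\bar u$ is not proportional to $\bar g$, we have $\sin(g,g+su)\ge cs$. Also $\sin(g,h-sv)\ge c$. So the two factorizations are at distance at least $cs$, which proves (a).

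(b) Take $s=t^{N/2}$. The polynomials $f_s$ and $f_{-s}$ are within $O(t^N)$ of $gh$, and within $O(t^{3N/2})$ of each other. Suppose that every point of the segment between them has a unique nearest point in $Z$. By compactness, that point varies continuously. We obtain a path in $\FM$ from $f_{-s}$ to $f_s$ that stays within $O(t^{3N/2})$ of $f_s$. By compactness and uniqueness of factorization, the factor of degree $(n,n)$ varies continuously along the path, up to scalars.

Choose $j$ such that $L_j$ does not divide $\bar u$. Choose a point on $L_j$ at which $\bar u$, $w_0$ and the other $L_i$ do not vanish. Restrict all polynomials to the axis-parallel line that crosses $L_j$ there. At this point $\bar g$ has a simple zero, and $\bar g\bar h$ has a zero of order at most two. Fix a small closed disc $\Delta$ about it that contains no other zero of $\bar g\bar h$.

For small $t$, each of $g\pm su$ has one zero $\zeta_\pm$ in $\Delta$. Since $\bar u$ does not vanish at the center, $|\zeta_+-\zeta_-|\ge cs$. On the other hand, $f_s$ has at most two zeros in $\Delta$, and on $\Delta$ its modulus is at least $c$ times the squared distance to them. So every polynomial on the path has its zeros in $\Delta$ within $O(t^{3N/4})$ of those zeros, and has none on $\partial\Delta$. The zero of the factor of degree $(n,n)$ therefore moves continuously from $\zeta_-$ to $\zeta_+$ inside a union of two discs of radius $O(t^{3N/4})$. This gives $t^{N/2}=O(t^{3N/4})$, which is false for small $t$.

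Hence some $f$ on the segment has two nearest points in $Z$. They are not proportional, because $Z$ is a cone and the nearest point on a complex line is unique. By Lemma~\ref{l:near}, their factorizations are inequivalent numerical factorizations of $f$ within every $\epsilon\in(\delta_f,\theta/2)$.
\foorp

\section{Conclusions}

The critical gap controls more than the identification of the factorization structure. Together with the degree, it bounds the sensitivity of the factors. Together with the size of the leading coefficients as well, it gives a radius on which numerical factorization is well posed. For a polynomial of norm one with $\theta\le1$, data accurate to
\[
 52\,d\,d_*^2\log_2(1/\theta)+\log_2(1/\lambda_{\tf})+d^{O(1)}
\]
bits are sufficient. In the worst case, a constant multiple of $d^3\log_2(1/\theta)$ bits is necessary as $\theta\to0$.

These results concern well-posedness, and we make no claim about the running time of any algorithm. We have not computed the absolute constant $C$ or optimized the constants $26$ and $56$. The sharpness theorem determines the order of the exponents in $d$, and leaves open their exact joint dependence on $d$ and $d_*$.

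\end{document}
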